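\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{A Sharp Logarithmic Law for Gomory Cuts and the Split Closure of Random Knapsack Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In abstract models of branch-and-cut, the critical cut schedules are those in which $k$ cuts improve the bound by a constant times $\log k$. The models take this rate as an assumption. We derive it, with its constant, for the random 0/1 knapsack problem with $n$ items, independent uniform data, and a fixed number $m$ of binding constraints. Improvements are measured in units of the mean spacing of the smallest reduced costs, and all limits are in probability.

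Take $k\to\infty$ Gomory mixed-integer cuts from the optimal tableau, using distinct nonzero integer multiplier vectors that are fixed in advance and have entries of size at most $n/\log^2n$. Whichever multipliers are used, the bound improves by $(\gamma+o(1))\log k$, where
\[
\gamma=\frac{2}{\log 2\pi-\gamma_E-\frac12}=2.629\ldots
\]
and $\gamma_E$ is Euler's constant. For $\log k\le n^{1/3}$, no $k$ cut-generating functions for the group relaxation achieve a larger constant, whatever number of rows they use, if they are chosen without seeing the nonbasic columns. The Chv\'atal closure and the split closure both improve the bound by $(\gamma m+o(1))\log n$, so Gomory cuts from a single tableau asymptotically match all split cuts together. Finally, $o(\log n)$ rounds of split cuts on every path do not change the exponent of the smallest variable-branching tree that proves optimality.

\smallskip\noindent\textbf{Mathematics Subject Classification:} 90C10, 90C57, 60C05
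\end{abstract}

\section{Introduction}

Cutting planes have diminishing returns, and a solver must decide when to stop cutting and start branching. The abstract model of Kazachkov, Le Bodic, and Sankaranarayanan~\cite{KLS}, which builds on~\cite{LN} and is extended in~\cite{HK}, studies this decision by prescribing the improvement $C_k$ obtained from $k$ cutting steps. On the basis of experiments with Gomory cuts, they propose a harmonic schedule, for which $C_k$ grows like $\log k$. Jiang~\cite{Jiang} shows that this is the critical scale of the model. If $C_k/\log k\to\gamma$ and pure branching has exponential rate $\lambda^\star$, then cuts prove a fraction $\gamma\lambda^\star/(1+\gamma\lambda^\star)$ of the target in a smallest tree. In these results the schedule is an input. They do not say whether an actual family of cuts is logarithmic, or what determines $\gamma$.

A related question is why Gomory mixed-integer (GMI) cuts~\cite{Gomory} are hard to beat. The cut-generating functions of Gomory and Johnson~\cite{GJ} supply many alternatives, but other group cuts often add little in experiments~\cite{DG}. Basu, Conforti, Di Summa, and Zambelli~\cite{BCDZ} prove that the GMI function maximizes the volume removed by a single cut. Split and triangle cuts are compared in probabilistic two-row models in~\cite{BCM,HAN}, and integer multiples of a row are studied in~\cite{CLV,AL}. The bounds given by the Chv\'atal and split closures have been computed on benchmark instances~\cite{FL,BS}.

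We work with the classical random knapsack problem. Its integrality gap is $O(\log^2n/n)$, by Lueker~\cite{Lueker} for one constraint and by Dyer and Frieze~\cite{DF} for any fixed number. Dey, Dubey, and Molinaro~\cite{DDM} prove that branch-and-bound solves it with polynomially many nodes with good probability; see~\cite{BDHT} for Gaussian data. We know of no earlier asymptotic formula for the bound that Gomory cuts or either closure give on this problem.

Fix $m\ge1$, and let $(p_j,a_j)$, $j=1,\dots,n$, be independent and uniform on $[0,1]\times[0,1]^m$. The problem is
\[
\max\{p\cdot x: x\in P\cap\Z^n\},\qquad P=\{x\in[0,1]^n: Ax\le b\},
\]
where $A$ has columns $a_j$. We assume throughout that all constraints bind in the limit. Precisely,
\[
b=n\,g(u^*)\ \text{ for a fixed }u^*\in(0,\infty)^m,\qquad g(u)=\E\bigl[a_1(1-u\cdot a_1)_+\bigr].
\]
By symmetry and continuity, this includes $b=\beta n\one$ for every $\beta\in(0,\frac12)$. Put $\Omega=\{a\in[0,1]^m:u^*\cdot a\le1\}$ and $\rho=2\vol\Omega$. The smallest reduced costs will turn out to have mean spacing $1/(\rho n)$. With $z_{\rm LP}$ the optimal value over $P$, we therefore define the \emph{improvement} of a relaxation $R\subseteq P$ as
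\[
\Delta(R)=\rho n\Bigl(z_{\rm LP}-\max_{x\in R}p\cdot x\Bigr).
\]
Our question is the following.

\begin{center}
\itshape How much do $k$ cuts improve the bound, and which cuts improve it fastest?
\end{center}

Section~\ref{sec:contrib} summarizes the answers. Section~\ref{sec:tableau} describes the optimal tableau. Section~\ref{sec:law} proves the logarithmic law and the optimality of its constant. Section~\ref{sec:closure} treats the two closures, Section~\ref{sec:tree} treats tree size, and Section~\ref{sec:end} lists open questions.

\section{Contributions}\label{sec:contrib}

From now on $\gamma$ is the constant in the abstract. All statements concern the random model above and hold with probability tending to one, abbreviated \emph{whp}.

First, Theorem~\ref{thm:law} determines the schedule of GMI cuts from the optimal tableau. Every set of $k\to\infty$ nonzero integer multiplier vectors, fixed in advance and with entries of size at most $n/\log^2n$, gives $C_k=(\gamma+o(1))\log k$. The constant does not depend on the multipliers, on $m$, or on $b$. The logarithm comes from large deviations: a suitable point at depth $Z$ below the LP optimum is removed only by an exponentially rare cut.

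Second, Theorem~\ref{thm:cgf} shows that $\gamma$ is the best constant available from the group relaxation. For $k\to\infty$ with $\log k\le n^{1/3}$, any $k$ cut-generating functions improve the bound by at most $(\gamma+o(1))\log k$. The functions may use all $m$ rows, be discontinuous, and depend on the basis and the basic solution. They may not depend on the nonbasic columns. Thus the optimality of GMI cuts, known for the volume removed by one cut~\cite{BCDZ}, holds here for the objective bound of a whole pool.

Third, Theorem~\ref{thm:closure} evaluates the Chv\'atal closure and the split closure. Both improve the bound by $(\gamma m+o(1))\log n$. The upper bound covers every split disjunction, however it is chosen, and Gomory cuts from the optimal tableau already attain it.

Fourth, Theorem~\ref{thm:tree} returns to tree size. With fixed branching gains, a logarithmic schedule divides the size exponent by $1+\gamma\lambda^\star$~\cite{Jiang}. On the random knapsack problem there is no such saving. Under variable branching, even $o(\log n)$ free rounds of the full split closure at every leaf leave the exponent unchanged.

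In the first two results, $k$ is the size of a pool generated from one tableau. The experiments in~\cite{KLS} count rounds with reoptimization, and we do not determine the schedule of that process.

\section{The optimal tableau}\label{sec:tableau}

We write $|\cdot|$ for the $\ell_1$ norm, $\{z\}$ for the fractional part of $z$, and $\langle z\rangle$ for its distance to the nearest integer. Logarithms are natural. The symbols $O_P$ and $o_P$ denote bounds in probability.

\begin{lemma}\label{lem:lp}
Whp the LP has a unique optimum $x^*$, all $m$ constraints are tight, and exactly $m$ coordinates of $x^*$ are fractional. The optimal dual vector satisfies $u=u^*+O_P(n^{-1/2})$.
\end{lemma}

\begin{proof}
Let $x^*$ be an optimal vertex and $u\ge0$ an optimal dual vector. Almost surely, at most $m$ indices have $p_j=u\cdot a_j$. The uniform central limit theorem for VC classes~\cite[Section~2.6]{VW} gives
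\[
Ax^*=\sum_ja_j\one[p_j>u\cdot a_j]+O(1)=n\,g(u)+O_P(\sqrt n).
\]
Complementary slackness gives $(u-u^*)\cdot(b-Ax^*)\le0$. Hence
\[
(u-u^*)\cdot(g(u^*)-g(u))\le|u-u^*|\,O_P(n^{-1/2}).
\]
The map $-g$ is the gradient of the convex function $\frac12\E(1-u\cdot a_1)_+^2$, whose Hessian is continuous and positive definite near $u^*$. So the left side is at least a positive constant times $|u-u^*|\min\{1,|u-u^*|\}$, which proves the estimate for $u$.

In particular, whp $u>0$ and $Ax^*=b$. Almost surely, $b$ is not a sum of some columns plus a linear combination of $m-1$ others. So $x^*$ has exactly $m$ fractional coordinates. All other reduced costs are nonzero, which gives uniqueness.
\end{proof}

Let $B$ be the matrix of the $m$ fractional columns, and let $f\in(0,1)^m$ be the values of these variables. Put $(s_j,v_j)=(1-x_j,-a_j)$ if $x_j^*=1$, and $(s_j,v_j)=(x_j,a_j)$ otherwise. If $V$ has columns $v_j$, then $P=\{s\in[0,1]^n:Vs\le Bf\}$, with slack $t=Bf-Vs$. Set
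\[
r_j=B^{-1}v_j,\qquad c_j=\rho n\,|p_j-u\cdot a_j|,
\]
and number the nonbasic variables so that $c_1<\dots<c_{n-m}$. Unless stated otherwise, $j$ ranges over nonbasic indices. The tableau reads
\begin{equation}\label{eq:tableau}
s_B+\sum_jr_js_j+B^{-1}t=f,\qquad
\loss(s)=\sum_jc_js_j+\rho n\,u\cdot t,
\end{equation}
where $\loss(s)=\rho n(z_{\rm LP}-p\cdot x)$. Thus $\Delta(R)$ is the minimum loss over $R$.

The \emph{core} consists of $B$, $f$, $u$, and the pairs $(c_j,v_j)$ with $c_j\le\sqrt n$. Optimality of the basis makes these data dependent, so we compare them with a \emph{reference model}. In that model, an invertible $B\in[0,1]^{m\times m}$ and a sequence $u=u_n\to u^*$ are fixed. We draw $n-m$ independent uniform columns and form $(c_j,v_j)$ as above, complementing the columns with $p_j>u\cdot a_j$. Independently, we draw $f$ uniformly from $[0,1]^m$.

\begin{lemma}\label{lem:transfer}
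If an event determined by the core holds whp in every reference model, then it holds whp for the random knapsack problem.
\end{lemma}

\begin{proof}
Let $E_n$ be the complementary event. By Lemma~\ref{lem:lp}, it suffices to treat its intersection with $|u-u^*|\le K/\sqrt n$, for each fixed $K$. By symmetry, at the price of a factor $\binom nm$, we may require that the first $m$ columns form the optimal basis. The substitution $p_B=B^{\mathsf T}u$ has Jacobian $|\det B|\le m!$. Given $B$ and $u$, the requirement is that
\[
f=B^{-1}\Bigl(b-\sum_{j>m}a_j\one[p_j>u\cdot a_j]\Bigr)\in(0,1)^m.
\]

Condition on the nonbasic core columns and on the set $J$ of indices with $\rho n(p_j-u\cdot a_j)>\sqrt n$. Outside an event of exponentially small probability, $J$ contains a constant fraction of all indices. The vectors $a_j$, $j\in J$, are conditionally independent, with density $O(1)$. A sum of $N$ independent vectors in $\R^m$ with densities at most $D$ has density $O_m(DN^{-m/2})$~\cite{BC}. So $f$ has conditional density $O(n^{-m/2})$.

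Substituting $u=u^*+z/\sqrt n$ contributes another factor $n^{-m/2}$. The probability in question is therefore at most
\[
O(1)\int_{[0,1]^{m\times m}}\int_{|z|\le K}\Pr\nolimits^{\rm ref}_{B,\,u^*+z/\sqrt n}(E_n)\,dz\,dB+o(1),
\]
which tends to zero by dominated convergence.
\end{proof}

\emph{All probability estimates below are made in a reference model.} Constants may depend on $B$. Each conclusion is certified by an event determined by the core, so Lemma~\ref{lem:transfer} carries it over.

\begin{lemma}\label{lem:facts}
The following hold for the core indices.
\begin{enumerate}
\item[(a)] If $h\in L^1\cap L^2(\R_+)$ is nonnegative, $Z\to\infty$, and $Z=o(\sqrt n)$, then $\sum_jh(c_j/Z)=(\int h+o_P(1))Z$. Also $1/c_1=O_P(1)$.
\item[(b)] Given $c$, the vectors $v_j\in[-1,1]^m$ are independent. Uniformly in $j$, their laws converge in total variation to the uniform law on $\Omega\cup-\Omega$. In particular, their means are $o(1)$.
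\item[(c)] Given $c$, and for $\lambda\in\R^m$ with $|\lambda|\ge\frac12$, the variable $\{\lambda\cdot v_j\}$ has density $1+O(1/|\lambda|)$ on $[0,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For one column, put $\delta=|p-u\cdot a|$. The pair $(\delta,v)$ has density one on the set where $v$ belongs to
\[
\{v\in[0,1]^m:\delta\le u\cdot v\le1+\delta\}\cup\{v\in[-1,0]^m:u\cdot v\ge\delta-1\}.
\]
As $\delta\to0$ and $u\to u^*$, this set converges in measure to $\Omega\cup-\Omega$, which has volume $\rho$. This proves (b). It also shows that the unordered $c_j$ have density $(1+o(1))/n$ on $[0,\sqrt n]$. Part (a) follows from Chebyshev's inequality and, for $c_1$, a union bound.

For (c), choose $i$ with $|\lambda_i|\ge|\lambda|/m$. A line in the $i$th coordinate direction meets the displayed set in at most two intervals. The map $v\mapsto\{\lambda\cdot v\}$ sends Lebesgue measure on such an interval to a measure whose density is within $1/|\lambda_i|$ of the length of the interval. Now integrate over the other coordinates.
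\end{proof}

For $\Lambda\ge1$, call an index set $F$ \emph{$(\sigma,\Lambda)$-spread} if
\[
\sum_{j\in F}\langle\lambda\cdot v_j\rangle\ge\sigma\min\{1,|\lambda|\}\qquad\text{whenever }|\lambda|\le\Lambda .
\]
Deleting one index lowers $\sigma$ by at most one.

\begin{lemma}\label{lem:spread}
There is a constant $K$ such that, given $c$, a fixed set of $d$ core indices is $(\kappa d,\Lambda)$-spread with probability at least $1-(K\Lambda/\kappa)^m(K\kappa)^d$, for every $\kappa\in(0,1)$. If $F$ is $(\sigma,\Lambda)$-spread, then every $z\in\R^m$ can be written as $\sum_{j\in F}v_jw_j$ with $|w_j|\le\|z\|_\infty/\sigma$.
\end{lemma}

\begin{proof}
For fixed $\lambda$ with $|\lambda|\ge\frac12$, the variables $\langle\lambda\cdot v_j\rangle$ are independent with bounded densities. Their sum is at most $2\kappa d$ with probability at most $O(\kappa d)^d/d!\le(K\kappa)^d$. The sum is $d$-Lipschitz in $\lambda$. A union bound over a $\kappa$-net shows, with the stated probability, that it is at least $\kappa d$ whenever $\frac12\le|\lambda|\le\Lambda$. For $|\lambda|\le\frac12$ the sum equals $\sum_j|\lambda\cdot v_j|$, and homogeneity completes the first claim.

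For the second, homogeneity gives $\sum_{j\in F}|\lambda\cdot v_j|\ge\sigma|\lambda|$ for all $\lambda$. Comparing support functions, $\sum_{j\in F}[-1,1]v_j$ contains $[-\sigma,\sigma]^m$.
\end{proof}

\section{A logarithmic law for Gomory cuts}\label{sec:law}

For $\mu\in(0,1)$, the GMI function is
\[
\psi_\mu(z)=\min\Bigl\{\frac{\{z\}}{\mu},\frac{1-\{z\}}{1-\mu}\Bigr\}.
\]
A nonzero multiplier $q\in\Z^m$ combines the rows of \eqref{eq:tableau}. With $\mu=\{q\cdot f\}$ and $\lambda=B^{-\mathsf T}q$, its GMI cut is
\begin{equation}\label{eq:gmi}
\sum_j\psi_\mu(q\cdot r_j)\,s_j+\sum_{i=1}^m\max\Bigl\{\frac{\lambda_i}{\mu},\frac{-\lambda_i}{1-\mu}\Bigr\}t_i\ge1 .
\end{equation}

More generally, a \emph{cut-generating function} is a subadditive Borel function $\psi\ge0$ on $\T^m=\R^m/\Z^m$ with $\psi(0)=0$ and $\psi(f)\ge1$. Its cut is $\sum_j\psi(r_j)s_j+\ell\cdot t\ge1$, where the slack coefficients $\ell$ will not matter. This class contains $r\mapsto\psi_\mu(q\cdot r)$ and all Borel minimal valid functions of the $m$-row group relaxation~\cite{GJ}.

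Let $U$ be uniform on $[0,1]$, and note that $\psi_\mu(U)$ is again uniform. The lower-tail rate function $I$ of $U$ is given by
\[
\phi(y)=-\log\E e^{-yU}=\log\frac{y}{1-e^{-y}},\qquad I(a)=\sup_{y\ge0}\{\phi(y)-ay\}.
\]
It vanishes for $a\ge\frac12$. Since $\E e^{-yU}\ge ae^{-ya}$ for $0<a<1$, we also have $I(a)\le\log(1/a)$ there. So $I\in L^1\cap L^2$.

\begin{lemma}\label{lem:constant}
$\int_0^\infty I(a)\,da=1/\gamma$.
\end{lemma}

\begin{proof}
The derivative $\phi'(y)=1/y-1/(e^y-1)$ decreases from $\frac12$ to $0$. Hence $I(a)=\int_0^\infty(\phi'(y)-a)_+\,dy$, and $\int I=\frac12\int(\phi')^2$. For $\operatorname{Re}z>2$, expansion in powers of $e^{-y}$ gives
\[
\int_0^\infty y^{z-1}\bigl(\phi'(y)^2-y^{-2}\bigr)dy
=\Gamma(z)\bigl(\zeta(z-1)-\zeta(z)\bigr)-2\Gamma(z-1)\zeta(z-1).
\]
Splitting the integral at $y=1$ shows that its continuation to $0<\operatorname{Re}z<2$ is $\int_0^\infty y^{z-1}\phi'(y)^2dy$. Let $z\to1$, using $\zeta(0)=-\frac12$ and $\zeta'(0)=-\frac12\log2\pi$. The poles cancel and the limit is $\log2\pi-\gamma_E-\frac12$.
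\end{proof}

We begin with the lower bound. It comes from an average of cuts whose coefficients are dominated by the reduced costs. The weights are truncated likelihood ratios, as in the analysis of importance sampling~\cite{CD}.

\begin{lemma}\label{lem:average}
Fix $\eps\in(0,\frac14)$. Let $\cQ\subset\Z^m$ be a nonrandom set of size $k$, where $k\to\infty$ and $L=\log k=O(\log n)$. Put $Z=(1-\eps)\gamma L$. Whp there is a probability vector $\omega$ on
\[
\cQ'=\{q\in\cQ:1-2\eps\le\{q\cdot f\}\le1-\eps\}
\]
such that $\sum_q\omega_q\{q\cdot r_j\}\le(1+\eps)c_j/Z$ for every $j$.
\end{lemma}

\begin{proof}
Only the indices in $J=\{j:c_j\le Z\}$ impose a condition. By Lemmas~\ref{lem:facts}(a) and~\ref{lem:constant}, whp
\begin{equation}\label{eq:typical}
d:=|J|\le3L,\qquad c_1\ge L^{-1/2},\qquad\sum_{j\in J}I(c_j/Z)\le(1-\eps/2)L.
\end{equation}
Condition on such a $c$.

We first show that most pairs of cuts are almost independent. Put $H=\lceil L^{16}\rceil$, and discard the $L^{O(1)}$ multipliers with $|q|\le H^3$. Call $(q,q')$ \emph{resonant} if $|hq+h'q'|\le H^3$ for some integers $h,h'\in[-H,H]$, not both zero. Necessarily $h'\ne0$, so each $q$ has only $L^{O(1)}$ resonant partners, including itself.

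The Erd\H{o}s--Tur\'an--Koksma inequality~\cite{DT} implies that a probability measure $\nu$ on $[0,1)^2$ differs from Lebesgue measure on each axis-parallel rectangle by
\[
O\Bigl(\frac1H+\sum_{0<\max\{|h|,|h'|\}\le H}|\widehat\nu(h,h')|\Bigr).
\]
For a nonresonant pair, let $\nu$ be the law of $(\{q\cdot r_j\},\{q'\cdot r_j\})$. Lemma~\ref{lem:facts}(c), applied to $B^{-\mathsf T}(hq+h'q')$, bounds each Fourier coefficient in the sum by $O(H^{-3})$. The error on rectangles is thus $O(1/H)$. The same holds for $(\{q\cdot f\},\{q'\cdot f\})$, where these coefficients vanish. Chebyshev's inequality now gives $|\cQ'|\ge\eps k/2$ whp. Condition on such an $f$.

Put $Q=\lceil L^3\rceil$ and define
\[
U_{qj}=\bigl(\lfloor Q\{q\cdot r_j\}\rfloor+\xi_{qj}\bigr)/Q,
\]
where the $\xi_{qj}$ are auxiliary independent uniform variables on $[0,1]$. Then $U_{qj}$ is within $L^{-3}$ of $\{q\cdot r_j\}$. Write $U_q=(U_{qj})_{j\in J}$. For a nonresonant pair, $(U_q,U_{q'})$ has density
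\begin{equation}\label{eq:pair}
\bigl(1+O(Q^2/H)\bigr)^d=1+O(L^{-9})
\end{equation}
on $[0,1]^{2d}$. Every $q$ has a nonresonant partner, so the same estimate holds for the density of $U_q$.

Next we construct the weights. Let $y_j$ attain $I(c_j/Z)$, and consider the probability density
\[
W(x)=\prod_{j\in J}e^{\phi(y_j)-y_jx_j}\qquad\text{on }[0,1]^d.
\]
Under this density, $x_j$ has mean $\min\{c_j/Z,\frac12\}$. The variable $\log W$ has mean $\sum_{j\in J}I(c_j/Z)$ and variance $\sum_{j\in J}y_j^2|\phi''(y_j)|\le d$. Let $\widetilde W=W\one[W\le k^{1-\eps/4}]$. By \eqref{eq:typical} and Chebyshev's inequality,
\[
\int\widetilde W=1-o(1),\qquad\int x_j\widetilde W\le c_j/Z.
\]

Let $G$ be one of the $d+1$ functions $\widetilde W$ and $x_j\widetilde W$. Then $0\le G\le k^{1-\eps/4}$ and $\int G\le1$. Separating nonresonant from resonant pairs and using \eqref{eq:pair},
\[
\E\Bigl(\frac1{|\cQ'|}\sum_{q\in\cQ'}G(U_q)-\int G\Bigr)^2
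\le O(L^{-9})+\frac{L^{O(1)}k^{1-\eps/4}}{|\cQ'|}=O(L^{-9}).
\]
With probability $1-O(L^{-2})$, all $d+1$ averages are therefore within $L^{-3}$ of their integrals. Take $\omega_q$ proportional to $\widetilde W(U_q)$. For $j\in J$ we obtain
\[
\sum_q\omega_q\{q\cdot r_j\}\le(1+o(1))(c_j/Z+L^{-3})+L^{-3}.
\]
Since $c_j/Z\ge L^{-3/2}/3$, this proves the lemma.
\end{proof}

The upper bound rests on a comparison of an arbitrary cut-generating function with the GMI function. The idea of applying a sumset inequality to sublevel sets comes from~\cite{BCDZ}, where it is used to bound $\int\log\psi$. We need a bound on the Laplace transform.

\begin{lemma}\label{lem:laplace}
Every cut-generating function satisfies $\int_{\T^m}e^{-y\psi}\le e^{-\phi(y)}$ for all $y\ge0$.
\end{lemma}

\begin{proof}
For $z\ge0$, let $F(z)$ be the measure of $S_z=\{\psi\le z\}$. If $0\le w\le z<1$, then $S_w+S_{z-w}\subseteq S_z$ and $f\notin S_z$. So $S_w$ and $f-S_{z-w}$ are disjoint, and $F(w)+F(z-w)\le1$. By Kneser's inequality~\cite{Kneser}, the sum of two nonempty measurable subsets of $\T^m$ has inner measure at least the smaller of $1$ and the sum of their measures. Hence
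\[
F(w)+F(z-w)\le F(z).
\]
Put $G(z)=\int_0^zF$. Integration over $w$ gives $2G(z)\le zF(z)$. Thus $G(z)/z^2$ is nondecreasing on $(0,1)$ and $G(1)\le\frac12$. It follows that $G(z)\le z^2/2$ for $z\le1$, and $G(z)\le z-\frac12$ for $z\ge1$. Both bounds are equalities for the distribution function of $U$. The claim follows from $\int_{\T^m}e^{-y\psi}=y^2\int_0^\infty e^{-yz}G(z)\,dz$ for $y>0$.
\end{proof}

We now build a point that is unlikely to be removed by any cut whose coefficients obey this comparison.

\begin{lemma}\label{lem:point}
For every $\eps\in(0,1)$ there are $Y,\eta>0$ with the following property. Let $L\to\infty$ with $L\le n^{1/3}$, let $M=\lfloor L^{1/3}\rfloor$, and let $\bar t\in\{0,\one/n\}$. Whp there is a point $\bar s\in P$ with slack $\bar t$ such that:
\begin{enumerate}
\item[(a)] $\loss(\bar s)\le((1+\eps)^2\gamma+o(1))L$, and $\bar s_j=\frac12+o(1)$ for $j\le M$.
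\item[(b)] The nonbasic coordinates $\bar s_j$ with $j>M$ depend only on $c$. They vanish outside the core, are $O(1/L)$ each, and have sum $O(1)$.
\item[(c)] Regard these coordinates as fixed. If $X_j\ge0$ are independent and $\E e^{-yX_j}\le e^{\eta-\phi(y)}$ for $0\le y\le Y$, then
\[
\Pr\Bigl(\sum_{j>M}\bar s_jX_j\le1+\eps\Bigr)\le e^{-(1+\eps/2)L}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $I_Y(a)=\max_{0\le y\le Y}\{\phi(y)-ay\}$. By Lemma~\ref{lem:constant} and monotone convergence, we can choose $Y$ with $(1+\eps)\gamma\int I_Y\ge1+0.9\eps$. Put $\eta=\eps/20$ and $Z=(1+\eps)\gamma L$. For $j>M$, let $y_j$ attain $I_Y(c_j/Z)$, and set
\[
\theta=\sum_{j>M}y_jc_j/Z,\qquad\bar s_j=(1+\eps)y_j/\theta.
\]
We have $y_j=0$ when $c_j\ge Z/2$. By Lemma~\ref{lem:facts}(a), whp at most $4L$ of the $y_j$ are nonzero, $\theta=\Theta(L)$, and $\sum_{j>M}I_Y(c_j/Z)\ge(1+0.8\eps)L$. This gives (b). Markov's inequality bounds the probability in (c) by
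\[
\exp\Bigl(\theta-\sum_{j>M}\phi(y_j)+4\eta L\Bigr)
=\exp\Bigl(-\sum_{j>M}I_Y(c_j/Z)+4\eta L\Bigr)\le e^{-(1+\eps/2)L}.
\]

Set $\bar s_B=f$ and, provisionally, $\bar s_j=\frac12$ for $j\le M$. By Lemma~\ref{lem:facts}(b), whp $\|\sum_jv_j\bar s_j+\bar t\|_\infty=o(M)$. By Lemma~\ref{lem:spread}, whp $\{1,\dots,M\}$ is $(\kappa M,1)$-spread for a constant $\kappa>0$. Changing these $M$ coordinates by $o(1)$ each therefore makes $\sum_jv_j\bar s_j+\bar t=0$. The resulting point lies in $P$ and has slack $\bar t$. Whp $c_M\le2M$, so its loss is $(1+\eps)Z+O(M^2)$. This proves (a).
\end{proof}

\begin{theorem}\label{thm:cgf}
Let $k\to\infty$ with $\log k\le n^{1/3}$. For each $n$, choose $k$ cut-generating functions that depend on the instance only through $B$ and $f$, and do so measurably. Let $R$ be obtained by adding all their cuts to $P$. Then
\[
\Delta(R)\le(\gamma+o_P(1))\log k.
\]
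\end{theorem}

\begin{proof}
Fix $\eps$, and apply Lemma~\ref{lem:point} with $L=\log k$ and $\bar t=0$. It suffices to show that whp $\bar s$ satisfies all the cuts. Condition on $f$ and $c$.

The columns $r_j$ need not be uniform on $\T^m$, so Lemma~\ref{lem:laplace} does not apply directly. Let $\chi$ be their limiting density on $\T^m$, given by Lemma~\ref{lem:facts}(b). Fix $\delta$ with $0<\delta<(e^\eta-1)e^{-\phi(Y)}$. For almost every $r$, translation by $r$ is ergodic. By the mean ergodic theorem in $L^1$, there is an integer $T$ such that the set
\[
\mathcal G=\Bigl\{r\in\T^m:\Bigl\|\frac1T\sum_{i=0}^{T-1}\chi(\cdot-ir)-1\Bigr\|_{L^1}\le\delta\Bigr\}
\]
has $\chi$-measure at least $\frac34$. Whp more than half of $r_1,\dots,r_M$ lie in $\mathcal G$.

Call $\psi$ \emph{dangerous} if $\psi(r)\le8/M$ for some $r\in\mathcal G$. This is a property of $\psi$ alone. If $\psi$ is not dangerous, then its cut holds at $\bar s$, because $\bar s_j\ge\frac14$ for $j\le M$.

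If $\psi$ is dangerous with witness $r$, subadditivity gives $\psi(z)\ge\psi(z+ir)-8T/M$ for all $z$ and $0\le i<T$. Average over $i$ and apply Lemma~\ref{lem:laplace}. For every core index $j$, all $0\le y\le Y$, and large $n$,
\[
\E e^{-y\psi(r_j)}\le e^{8TY/M}\bigl(e^{-\phi(y)}+\delta\bigr)+o(1)\le e^{\eta-\phi(y)},
\]
uniformly over dangerous $\psi$. By Lemma~\ref{lem:point}(c), the probability that some dangerous function in the pool has $\sum_{j>M}\psi(r_j)\bar s_j<1$ is at most $ke^{-(1+\eps/2)L}=o(1)$.
\end{proof}

The two bounds together give the logarithmic law.

\begin{theorem}\label{thm:law}
Let $\cQ=\cQ_n$ be any nonrandom set of $k\to\infty$ nonzero vectors $q\in\Z^m$ with $\|q\|_\infty\le n/\log^2n$. Let $C_k$ be the improvement obtained by adding their GMI cuts to $P$. Then
\[
\frac{C_k}{\log k}\longrightarrow\gamma=\frac{2}{\log2\pi-\gamma_E-\frac12}\qquad\text{in probability.}
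\]
\end{theorem}

\begin{proof}
Theorem~\ref{thm:cgf} gives the upper bound. For the lower bound, take $Z$ and $\omega$ from Lemma~\ref{lem:average}. For $q\in\cQ'$, the coefficient of $s_j$ in \eqref{eq:gmi} is at most $\{q\cdot r_j\}/(1-2\eps)$. The coefficient of $t_i$ is $O(n/\log^2n)$, which is at most $\rho nu_i/Z$ for large $n$ because $Z=O(\log n)$. Averaging the cuts with weights $\omega$ shows that every point of $P$ satisfying them has
\[
1\le\frac{1+\eps}{(1-2\eps)Z}\,\loss(s).
\]
Since $Z=(1-\eps)\gamma\log k$ and $\eps$ is arbitrary, the result follows.
\end{proof}

It is essential that the multipliers do not depend on the nonbasic columns. The weights in Lemma~\ref{lem:average} are subject to only $O(\log k)$ constraints. By Carath\'eodory's theorem, $O(\log k)$ cuts selected after inspecting the pool already give the same lower bound.

\section{The Chv\'atal and split closures}\label{sec:closure}

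The \emph{split closure} $R^{(1)}$ of a compact convex set $R$ is the intersection, over $\alpha\in\Z^n$ and $\alpha_0\in\Z$, of the sets
\[
\operatorname{conv}\{s\in R:\alpha\cdot s\le\alpha_0\text{ or }\alpha\cdot s\ge\alpha_0+1\}.
\]
Write $R^{(\tau)}$ for its $\tau$th iterate, with $R^{(0)}=R$. The \emph{Chv\'atal closure} $P^{\rm Ch}\supseteq P^{(1)}$ is obtained by adding to $P$ all inequalities $\alpha\cdot s\le\lfloor\max_P\alpha\cdot s\rfloor$ with $\alpha\in\Z^n$. Both operations commute with complementing variables.

Split cuts can use other bases and the bounds $s_j\le1$, so Theorem~\ref{thm:cgf} does not cover them. We use a primal membership test, as in~\cite{Bonami}. Its dual reflects the correspondence between split cuts and mixed-integer rounding~\cite{NW}.

Let $s\in P$ have slack at least $\one/n$, and let $\alpha\in\Z^n$ have $\mu=\{\alpha\cdot s\}\ne0$. Call $w\in\R^n$ \emph{admissible} if both $s+(1-\mu)w$ and $s-\mu w$ lie in $[0,1]^n$. The admissible vectors form a box containing $0$, and they vanish on the integral coordinates of $s$. A \emph{move} is an admissible $w$ with $\alpha\cdot w\ge1$ and $\|Vw\|_\infty\le1/n$. Its two endpoints lie in $P$, on opposite sides of the split containing $s$. So $s\in P^{(1)}$ if a move exists for every such $\alpha$.

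For a closed box $\cW=\prod_j\cW_j$ of admissible vectors containing $0$, define
\[
h_\cW(\lambda)=\sum_{j=1}^n\max_{w_j\in\cW_j}(\alpha_j-\lambda\cdot v_j)w_j .
\]
This sum includes the basic variables, and each term is nonnegative. By LP duality, the maximum of $\alpha\cdot w$ over $w\in\cW$ with $\|Vw\|_\infty\le1/n$ equals $\min_\lambda\{|\lambda|/n+h_\cW(\lambda)\}$. Thus $\cW$ contains a move if
\begin{equation}\label{eq:move}
h_\cW(\lambda)\ge1\qquad\text{whenever }|\lambda|\le n.
\end{equation}

\begin{lemma}\label{lem:box}
Suppose that $F$ is $(\sigma,\Lambda)$-spread and that $4/\sigma\le s_j\le1-4/\sigma$ for $j\in F$. Then there is a box $\cW$ as above such that $h_\cW(\lambda)\ge1$ for $|\lambda|\le\Lambda$, and $|w|\le1+4|F|/\sigma$ for all $w\in\cW$.
\end{lemma}

\begin{proof}
Write $s$ as a convex combination of 0/1 vectors and group them by their side of the split. Shortening the resulting segment gives an admissible $w^0$ with $\alpha\cdot w^0=1$. Set to zero all coordinates with $\alpha_jw_j^0\le0$, and scale down to restore $\alpha\cdot w^0=1$. Since $\alpha$ is integral, $|w^0|\le1$. Let $\cW_j$ be the smallest interval containing $0$, $w_j^0$, and, if $j\in F$, the points $\pm4/\sigma$. The bound on $|w|$ follows.

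If $\frac12\le|\lambda|\le\Lambda$, the terms with $j\in F$ contribute at least
\[
\frac4\sigma\sum_{j\in F}\langle\lambda\cdot v_j\rangle\ge2.
\]
Now let $|\lambda|<\frac12$. If $\alpha_j\ne0$ for at least $\sigma/2$ indices in $F$, each of them contributes at least $2/\sigma$, which suffices. Otherwise, the indices in $F$ with $\alpha_j=0$ contribute at least $(4/\sigma)(\sigma-\sigma/2)|\lambda|=2|\lambda|$. The indices with $\alpha_j\ne0$ contribute at least $\alpha\cdot w^0-\lambda\cdot Vw^0\ge1-|\lambda|$. The total is again at least one.
\end{proof}

\begin{theorem}\label{thm:closure}
In probability,
\[
\frac{\Delta(P^{\rm Ch})}{\log n}\longrightarrow\gamma m
\qquad\text{and}\qquad
\frac{\Delta(P^{(1)})}{\log n}\longrightarrow\gamma m .
\]
The GMI cuts with $0<\|q\|_\infty\le n/\log^2n$ attain the same limit.
\end{theorem}

\begin{proof}
The last statement follows from Theorem~\ref{thm:law}. Since $P^{(1)}\subseteq P^{\rm Ch}$, it remains to bound $\Delta(P^{\rm Ch})$ from below and $\Delta(P^{(1)})$ from above.

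Let $q\in\Z^m$ have $\lambda=B^{-\mathsf T}q\ge0$. By \eqref{eq:tableau}, the inequality $q\cdot s_B+\sum_j\lfloor q\cdot r_j\rfloor s_j\le q\cdot f$ is valid for $P$. Rounding its right side gives the Chv\'atal cut
\[
\sum_j\{q\cdot r_j\}s_j+\lambda\cdot t\ge\{q\cdot f\}.
\]
The cone $B^{\mathsf T}\R^m_+$ is full-dimensional, so it contains $n^{m-o(1)}$ integer vectors with $\|q\|_\infty\le n/\log^2n$. This set is nonrandom in the reference model. Apply Lemma~\ref{lem:average} to it and average the cuts as in Theorem~\ref{thm:law}. This yields $\Delta(P^{\rm Ch})\ge(\gamma m-o_P(1))\log n$.

For the upper bound, fix $\eps$ and take $\bar s$ from Lemma~\ref{lem:point}, with $L=m\log n$ and $\bar t=\one/n$. We show that whp $\bar s\in P^{(1)}$. Fix an integer $Q\ge2/\eps$. By Lemma~\ref{lem:facts}(c), there is a constant $\Lambda\ge1$ such that $\{-\lambda\cdot v_j\}$ has density at most $e^\eta$ whenever $|\lambda|\ge\Lambda$. Since $\psi_{\mu'}(U)$ is uniform, Lemma~\ref{lem:point}(c) then applies to $X_j=\psi_{\mu'}(-\lambda\cdot v_j)$.

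Take a union bound over $\mu'\in\{\frac1{Q+1},\dots,\frac Q{Q+1}\}$ and over a $(1/L)$-net of $\{\lambda:\Lambda\le|\lambda|\le n\}$. There are $O((nL)^m)=e^{(1+o(1))L}$ choices. The sums involved are $O(1)$-Lipschitz in $\lambda$, by Lemma~\ref{lem:point}(b). Hence whp, for all these $\mu'$,
\begin{equation}\label{eq:net}
\sum_{j>M}\bar s_j\,\psi_{\mu'}(-\lambda\cdot v_j)\ge1+\frac1Q
\qquad\text{whenever }\Lambda\le|\lambda|\le n.
\end{equation}
By Lemma~\ref{lem:spread}, whp $\{1,\dots,M\}$ is also $(\kappa M,\Lambda)$-spread for a constant $\kappa>0$. Assume both events.

Consider any $\alpha$ with $\mu=\{\alpha\cdot\bar s\}\ne0$, and let $\cW$ be the box of all admissible vectors. Since $h_\cW$ increases with the box, Lemma~\ref{lem:box} gives $h_\cW(\lambda)\ge1$ for $|\lambda|\le\Lambda$. For larger $\lambda$, put $\mu'=\lceil Q\mu\rceil/(Q+1)$. Then
\[
\mu\le(1+1/Q)\mu',\qquad1-\mu\le(1+1/Q)(1-\mu').
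\]
For $j>M$ we have $\bar s_j=o(1)$, so
\[
\cW_j\supseteq\frac Q{Q+1}\Bigl[-\frac{\bar s_j}{1-\mu'},\frac{\bar s_j}{\mu'}\Bigr].
\]
Whatever the integer $\alpha_j$, the $j$th term of $h_\cW(\lambda)$ is therefore at least $\frac Q{Q+1}\bar s_j\psi_{\mu'}(-\lambda\cdot v_j)$. By \eqref{eq:net}, condition \eqref{eq:move} holds. Thus $\bar s\in P^{(1)}$, and Lemma~\ref{lem:point}(a) completes the proof.
\end{proof}

\section{Cutting versus branching}\label{sec:tree}

A variable-branching tree partitions $\{0,1\}^n$ among faces of the cube, one for each leaf. We allow branching on any unfixed variable. Let $Z^*=\Delta(P\cap\Z^n)$ be the scaled integrality gap. Define $S_\tau$ as the least number of leaves in such a tree for which every leaf face $X$ satisfies
\[
\loss(s)\ge Z^*\qquad\text{for all }s\in(P\cap X)^{(\tau)}.
\]
Thus $S_0$ is the minimal leaf count of pure branch-and-bound. The split closure is monotone under inclusion. So a variable-branching proof of optimality with at most $\tau$ rounds of split cuts on each path has at least $S_\tau$ leaves, wherever the rounds are placed.

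As in~\cite{DDM,BDHT}, tree size is related to the number $\cN(Z)$ of sets of nonbasic indices whose total reduced cost is at most $Z$. We count them by the usual tilting argument for partitions into distinct parts.

\begin{lemma}\label{lem:count}
Fix $z,\eps>0$ and put $Z=z\log^2n$. Whp $\log\cN(Z)\le(1+\eps)\pi\sqrt{Z/3}$. Whp there are also at least $\exp((1-\eps)\pi\sqrt{Z/3})$ sets of cost at most $Z$ that use only indices with $c_j=O(\log n)$.
\end{lemma}

\begin{proof}
Put $\beta=\pi/\sqrt{12Z}$. Summing over the core and using Lemma~\ref{lem:facts}(a),
\[
\log\cN(Z)\le\beta Z+\sum_j\log(1+e^{-\beta c_j})=\beta Z+\frac{\pi^2/12+o_P(1)}{\beta}.
\]
This is the upper bound.

For the lower bound, fix a large $K$. Include each $j$ with $c_j\le K/\beta$ independently with probability $1/(1+e^{\beta c_j})$. The expected cost is asymptotic to $\beta^{-2}\int_0^Kx/(1+e^x)\,dx$, which is $Z$ times a constant less than one. The entropy is asymptotic to $\beta^{-1}$ times a constant that tends to $\pi^2/6$ as $K\to\infty$. The cost has variance $O(\beta^{-3})$, and the logarithm of the probability of the chosen set has variance $O(\beta^{-1})$. Note that $\pi^2/(6\beta)=\pi\sqrt{Z/3}$. For large $K$, Chebyshev's inequality puts at least half the mass on sets of cost at most $Z$ and probability at most $\exp(-(1-\eps/2)\pi\sqrt{Z/3})$. The claim follows.
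\end{proof}

\begin{theorem}\label{thm:tree}
For every sequence of integers $\tau\ge0$ with $\tau=o(\log n)$,
\[
\log S_\tau=(1+o_P(1))\,\pi\sqrt{Z^*/3}\ \ge\ (m-o_P(1))\log n .
\]
In particular, $\log S_\tau/\log S_0\to1$ in probability.
\end{theorem}

\begin{proof}
Dyer and Frieze~\cite[Theorem~1]{DF} prove that $Z^*=O_P(\log^2n)$. A first-moment argument gives a lower bound; compare~\cite{GMS} for $m=1$. An integer point with loss at most $Z=z\log^2n$ is one of at most $2^m\cN(Z)$ candidates determined by $c$, and its slack is $O(Z/n)$ in each coordinate. Since $f$ is uniform, each candidate has such a slack with probability $O((Z/n)^m)$. By Lemma~\ref{lem:count}, whp there is no such point if $\pi\sqrt{z/3}<m$. Hence
\begin{equation}\label{eq:gap}
\pi\sqrt{Z^*/3}\ge(m-o_P(1))\log n.
\end{equation}
With probability arbitrarily close to one, $Z^*/\log^2n$ thus lies in a fixed compact subset of $(0,\infty)$. Estimates for fixed $z$ can therefore be applied at $Z^*$, by monotonicity and a finite grid.

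For the upper bound, branch on the nonbasic variables in decreasing order of $c_j$, and then on the basic variables. Stop when the variables fixed to one have total cost above $Z^*$. The variables with $c_j>Z^*$ create at most $n$ leaves. There remain $O_P(\log^2n)$ levels, each with at most $2^m\cN(Z^*)$ branch nodes. So
\[
S_\tau\le S_0\le n+O_P(\log^2n)\,\cN(Z^*).
\]
Lemma~\ref{lem:count} and \eqref{eq:gap} give the required estimate.

For the lower bound, fix $z,\eps>0$ and put $Z=z\log^2n$. Take the family of sets from Lemma~\ref{lem:count}. It depends only on $c$ and uses only the first $D=O(\log n)$ indices. By Lemma~\ref{lem:facts}(b) and Markov's inequality, whp at least half its members $S$ satisfy $\|\sum_{j\in S}v_j\|_\infty=o(\log n)$, with a common bound. Let $\cF$ consist of the incidence vectors of these members, with $s_B=0$.

Let $H_2$ be the binary entropy function. Choose a constant $a\in(0,\frac12)$ with
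\[
DH_2(a)+a\log2\,\log n<\eps\log n,
\]
and put $d=\lceil a\log n\rceil$. By Lemma~\ref{lem:spread} and a union bound over at most $2^D$ sets, there is a constant $\kappa>0$ such that whp every $d$-subset of $\{1,\dots,D\}$ is $(\kappa d,n)$-spread.

We claim that if a face $X$ of the cube contains at least $n^\eps$ members of $\cF$, then $(P\cap X)^{(\tau)}$ contains a point of loss at most $Z+o(\log^2n)$. Let $s$ be the average of these members. Subadditivity of entropy gives $\sum_{j\le D}H_2(s_j)\ge\eps\log n$. So there is a set $F$ of $d$ coordinates with values in $[a,1-a]$. Also $\sum_jc_js_j\le Z$ and $\|Vs\|_\infty=o(\log n)$. By Lemma~\ref{lem:spread}, changing the coordinates in $F$ by $o(1)$ each gives a point $s^0\in P\cap X$ with slack $(\tau/n)\one$. Its loss is at most $Z+o(\log^2n)$.

For $0\le i\le\tau$, define
\[
X_i=\bigl\{s\in P\cap X:\ |s-s^0|\le i(1+8/\kappa),\ \ Bf-Vs\ge(\tau-i)\one/n\bigr\}.
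\]
Let $s\in X_i$ with $i<\tau$. Since $\tau=o(\log n)$, all but $o(\log n)$ indices $j\in F$ have $s_j\in[a/2,1-a/2]$. These indices form a $(\kappa d/2,n)$-spread set. By Lemma~\ref{lem:box} and \eqref{eq:move}, every $\alpha\in\Z^n$ with $\alpha\cdot s\notin\Z$ admits a move of norm at most $1+8/\kappa$. Both endpoints of the move lie in $X_{i+1}$. Backward induction gives $X_i\subseteq(P\cap X)^{(\tau-i)}$. Since $s^0\in X_0$, the claim follows.

If $Z^*\ge(z+\eps)\log^2n$, each leaf of a valid tree therefore contains fewer than $n^\eps$ members of $\cF$. Hence
\[
S_\tau\ge\tfrac12\,n^{-\eps}\exp\bigl((1-\eps)\pi\sqrt{Z/3}\bigr).
\]
Taking a fine grid of values of $z$ and letting $\eps\downarrow0$ finishes the proof.
\end{proof}

\section{Concluding remarks}\label{sec:end}

On random knapsack problems with a fixed number of binding constraints, a pool of Gomory cuts follows the logarithmic schedule that is critical in the abstract model, for multipliers fixed in advance and of size up to $n/\log^2n$. The same constant $\gamma$ bounds pools of cut-generating functions chosen without seeing the nonbasic columns, and it determines the values of the Chv\'atal and split closures. The difference from the abstract model lies in branching. Here the logarithm of the tree size is proportional to the square root of the gap, whereas fixed gains make it proportional to the gap. By Theorem~\ref{thm:closure} and \eqref{eq:gap}, one round of all split cuts closes only an $O_P(1/\log n)$ fraction of the gap.

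Three questions remain. The first is the schedule of successive rounds of GMI cuts with reoptimization, where later multipliers depend on the columns. The second is whether $\Delta(P^{(\tau)})/\log n$ converges for each fixed $\tau\ge2$, and to what limit. The third is what happens when $m$ grows with $n$, since our comparison with the reference model requires fixed $m$.

\end{document}
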